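# Knapsack decomposition of stochastic assignment problems with simple penalties: optimal cost and tight capacity augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the generalized assignment problem in which each machine pays a linear penalty for its expected overload. Weights and capacities are independent non-negative random variables with arbitrary, explicitly listed, finite distributions. Relaxing the assignment constraints splits the problem into stochastic knapsack problems and gives a Lagrangian lower bound. We ask how much the capacities must be enlarged for an integer assignment to cost no more than this bound. For fixed capacities, a factor of 4 is enough. For random capacities, a factor $O(\log D/\log\log D)$ is enough, where $D$ is the smaller of the number of values of a capacity and the logarithm of the input length. Both assignments are found in deterministic polynomial time. We then prove that the second factor has the optimal order: below it, the cost of every assignment can exceed the Lagrangian bound by an exponential factor. The proof also shows that the configuration LP for $d$-dimensional vector scheduling on unrelated machines has integrality gap $\Theta(\log d/\log\log d)$.

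**Keywords** Stochastic programming · Simple recourse · Generalized assignment · Lagrangian relaxation · Vector scheduling

## 1 Introduction

Jobs often have to be given to machines before their weights, or even the capacities of the machines, are known. Simple recourse models this situation by charging a price for each unit of overload. Fortz, Labbé, Louveaux and Poss [8] study binary programs with such penalties and obtain algorithms for special cases of the stochastic knapsack problem. For several machines, they propose a Lagrangian decomposition into one knapsack problem per machine. They leave the assessment of such decompositions, and the efficient treatment of more general problems, to future work.

Any guarantee for several machines requires some extra capacity, since it is $\mathcal{NP}$-hard to decide whether the penalty can be zero. For deterministic data and hard capacities, Shmoys and Tardos [23] find an assignment of at most the optimal cost after doubling the capacities. The factor 2 cannot be improved when the comparison is made with the knapsack decomposition [25].

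For random data, constant-factor approximations are known for the expected maximum load [9, 14] and for several other norms of the load vector [12, 18]. Approximation schemes for packing problems allow an additive error in the overflow probability [5, 17]. In stochastic extensible bin packing, the capacity itself is counted in the objective [21]. These guarantees do not control the penalty when overloads are rare and expensive. We are not aware of a counterpart of the Shmoys–Tardos theorem for simple recourse.

In this paper we prove such a theorem and determine the order of the extra capacity that the decomposition needs. We assume that weights and capacities are independent, non-negative and given by finite distributions. The results are the following.

- With fixed capacities, a polynomial algorithm finds an assignment whose expected cost, with capacities multiplied by 4, is at most the Lagrangian bound of the original instance (Theorem 1).
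- With random capacities, the same holds with a factor $O(\log D/\log\log D)$. Here $D$ is essentially $\min(d,\log N)$, each capacity takes at most $d$ values, and $N$ is the input length (Theorem 2).
- This order is optimal for the Lagrangian bound, even if assignment costs are zero, weights do not depend on the machine, and the cost may exceed the bound by an exponential factor (Theorem 4).

In terms of the input length alone, the worst-case factor is therefore $\Theta(\log\log N/\log\log\log N)$. The last result concerns the strength of the bound and is not a computational hardness result. It rests on a tight integrality gap for vector scheduling (Theorem 3), which we derive from Nash's theorem and a correlation inequality for random permutations.

Section 2 defines the models. Section 3 gives the two algorithms, and Section 4 builds the worst-case instances. Section 5 lists open questions.

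## 2 The models

We write $[n]=\{1,\dots,n\}$ and $y^+=\max(0,y)$. Logarithms are natural.

### 2.1 Elastic generalized assignment

There are $n$ jobs and $m$ machines. On machine $j$, job $i$ has cost $c_{ij}$ and random weight $a_{ij}\ge 0$. Machine $j$ has random capacity $a_{0j}\ge0$ and unit penalty $K_j\ge0$. For each $j$, the variables $a_{0j},a_{1j},\dots,a_{nj}$ are independent. Each distribution is a finite list of values and probabilities, and all data are rational and written in binary. Let $N$ be the input length and $d$ the largest number of values of a capacity.

A *fractional assignment* is a vector $x\ge0$ with $\sum_jx_{ij}=1$ for every $i$. It is an *assignment* if it is binary. Its cost with capacities multiplied by $\alpha$ is

$$
Z_\alpha(x)=\sum_{i,j}c_{ij}x_{ij}+\sum_jK_j\,\mathbb E\Big(\sum_ia_{ij}x_{ij}-\alpha a_{0j}\Big)^+ .
$$

Problem (SEGAP) is to minimize $Z_1$ over all assignments. The deterministic version is due to Brown and Graves [3] and the stochastic one to Spoerl and Wood [24]. The formulation in [8] has $a_{ij}=a_i$.

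Random capacities make the model quite general. Every non-decreasing, convex, piecewise linear penalty on $[0,\infty)$ that vanishes at 0 has the form $w\mapsto K\,\mathbb E(w-a_0)^+$.

### 2.2 The knapsack decomposition

Let $C_j(S)=\sum_{i\in S}c_{ij}+K_j\mathbb E(\sum_{i\in S}a_{ij}-a_{0j})^+$. Relaxing the assignment constraints, as proposed in [8, Section 4.2], gives the bound

$$
z_L=\max_{\pi\in\mathbb R^n}\ \Big[\sum_i\pi_i+\sum_j\min_{S\subseteq[n]}\Big(C_j(S)-\sum_{i\in S}\pi_i\Big)\Big].
$$

Each inner minimization is a stochastic knapsack problem. By linear programming duality,

$$
z_L=\min\Big\{\sum_{j,S}C_j(S)\,y_{jS}\ :\ \sum_Sy_{jS}=1\ \ \forall j,\quad \sum_j\sum_{S\ni i}y_{jS}=1\ \ \forall i,\quad y\ge0\Big\}. \tag{1}
$$

In particular, $z_L$ is at most the optimal value of (SEGAP).

### 2.3 Vector scheduling

In $d$-dimensional vector scheduling on unrelated machines, job $i$ adds a deterministic amount $v_{ijk}\ge0$ to coordinate $k\in[d]$ of the load of machine $j$. The goal is to minimize the largest coordinate of any load. The *configuration LP* asks for the least $T$ such that the constraints of (1) can be met using, on each machine, only sets whose load is at most $T$ in every coordinate.

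Chekuri and Khanna [4] study identical machines. The rounding theorem of Harris and Srinivasan [10] gives the ratio $O(\log d/\log\log d)$ for unrelated machines. Sandeep [22] proves conditional hardness within $(\log d)^{1-\epsilon}$ when $d$ is part of the input. That result does not give a gap for the configuration LP, which is itself intractable for large $d$. Ibrahimpur and Swamy [13] use vector scheduling to approximate stochastic load balancing, and Section 3.3 uses a reduction of the same kind.

## 3 Polynomial algorithms

### 3.1 An outer approximation of the penalty

The algorithm of [8] linearizes the continuous extension of the penalty. That relaxation is too weak for our purpose. Take $m$ machines with capacity and penalty 1, zero costs, and $km$ jobs that weigh 1 with probability $1/(2k)$ and 0 otherwise. The cost of $x_{ij}=1/m$ tends to 0 as $m$ grows, whereas every assignment has $Z_{k-1}\ge(2k)^{-k}$. We therefore use inequalities that rely on $x$ being binary.

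As in [14], we first separate the large realizations. For a machine $j$ and a positive value $u$ of its capacity, put

$$
X_i^{ju}=\min(a_{ij}/u,1),\qquad W_{ju}(x)=\sum_iX_i^{ju}x_{ij},\qquad \kappa_{ju}=K_j\,u\,\mathbb P(a_{0j}=u).
$$

For binary $x$,

$$
\Big(\sum_ia_{ij}x_{ij}-\alpha u\Big)^+\le\sum_i(a_{ij}-u)^+x_{ij}+u\,(W_{ju}(x)-\alpha)^+ .
$$

Equality holds for $\alpha=1$, because either no selected weight exceeds $u$ or $W_{ju}(x)\ge1$. Let $\tilde c_{ij}=c_{ij}+K_j\mathbb E(a_{ij}-a_{0j})^+$. Every assignment then satisfies

$$
Z_\alpha(x)\le\tilde c\cdot x+\sum_{j,u}\kappa_{ju}\,\mathbb E(W_{ju}(x)-\alpha)^+,\quad\text{with equality if }\alpha=1. \tag{2}
$$

For $\theta>0$ define

$$
\Lambda_\theta(X)=\log\mathbb Ee^{\theta X},\qquad G(\theta)=e^\theta(e^\theta-1).
$$

The ratio $\Lambda_\theta/\theta$ is the effective size of Hui [11], also used in [9, 14]. Inequality (4) below is the standard exponential bound. Converses up to constant factors appear in [9, 14]. We need the precise converse (3), which is linear in the expected overload.

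**Lemma 1** *Let $X_1,\dots,X_n$ be independent with values in $[0,1]$, and let $W$ be their sum. For all $\theta>0$ and all $\alpha$,*

$$
\sum_i\Lambda_\theta(X_i)\le\theta+G(\theta)\,\mathbb E(W-1)^+, \tag{3}
$$

$$
\mathbb E(W-\alpha)^+\le\frac1\theta\exp\Big(\sum_i\Lambda_\theta(X_i)-\theta\alpha-1\Big). \tag{4}
$$

*Proof* Let $V_k=\min(1,X_1+\dots+X_k)$, with $V_0=0$, and let $Y_k=V_{k-1}+X_k-V_k$. Then $Y_k\in[0,1]$ and $\sum_kY_k=(W-1)^+$. Moreover, $Y_k>0$ implies $V_k=1$. By convexity,

$$
e^{\theta(V_{k-1}+X_k)}=e^{\theta V_k}+e^\theta(e^{\theta Y_k}-1)\le e^{\theta V_k}+G(\theta)Y_k .
$$

Put $A_k=\mathbb Ee^{\theta V_k}\in[1,e^\theta]$. Independence gives

$$
A_{k-1}\,\mathbb Ee^{\theta X_k}\le A_k+G(\theta)\mathbb EY_k\le A_k\exp\big(G(\theta)\mathbb EY_k\big).
$$

Multiplying over $k$ proves (3). Inequality (4) follows from $y^+\le e^{\theta y-1}/\theta$. □

For binary $x$ and integer $\alpha$, the numbers $\mathbb E(W_{ju}(x)-\alpha)^+$ have a common denominator with polynomially many bits. We can thus fix a power of two $\theta_{\max}\ge2$, polynomial in $N$, such that

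$$
\mathbb E(W_{ju}(x)-\alpha)^+\le e^{-\theta_{\max}}\quad\Longrightarrow\quad\mathbb E(W_{ju}(x)-\alpha)^+=0. \tag{5}
$$

Let $\xi=1/(60n^2)$, and let $\mathcal G$ be the set of multiples of $\xi$ in $[1/(3n),\theta_{\max}]$. It contains both endpoints and all integers between them. For $\theta\in\mathcal G$, compute non-negative rationals $\lambda_i^{ju\theta}$ and $\hat G(\theta)$ with

$$
\lambda_i^{ju\theta}\le\Lambda_\theta(X_i^{ju})\le\lambda_i^{ju\theta}+\xi,\qquad G(\theta)\le\hat G(\theta)\le e^\xi G(\theta).
$$

Note that $\lambda_i^{ju\theta}\le\theta$. The following linear program has polynomial size:

$$
\text{(OA)}\qquad
\begin{aligned}
\min\quad&\tilde c\cdot x+\sum_{j,u}\kappa_{ju}h_{ju}\\
\text{s.t.}\quad&\sum_i\lambda_i^{ju\theta}x_{ij}\le\theta+\hat G(\theta)h_{ju}&&\forall j,u,\ \theta\in\mathcal G\\
&\mathbb EW_{ju}(x)\le1+h_{ju},\quad 0\le h_{ju}\le n&&\forall j,u\\
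&x\text{ a fractional assignment.}
\end{aligned}
$$

**Proposition 1** *The optimal value of (OA) is at most $z_L$.*

*Proof* Give machine $j$ a set $S$, and let $h_{ju}$ be the resulting value of $\mathbb E(W_{ju}-1)^+$. The constraints of machine $j$ hold by (3) and by $W\le1+(W-1)^+$. By (2), its contribution to the objective is $C_j(S)$. Now average over $S$ with the weights of an optimal solution of (1). □

Both algorithms round a solution of (OA). Neither of them solves a stochastic knapsack problem.

### 3.2 Fixed capacities

**Theorem 1** *If all capacities are constants, a deterministic polynomial algorithm finds an assignment $x'$ with $Z_4(x')\le z_L$.*

Following Gupta et al. [9], we let the linear program select one effective size for each machine. We then apply the following result.

**Lemma 2 (Shmoys and Tardos [23])** *Given a fractional assignment $x$, sizes $s_{ij}\ge0$ and a linear cost, one can find in polynomial time an assignment $x'$ of no greater cost such that $\sum_is_{ij}x'_{ij}\le\sum_is_{ij}x_{ij}+\max_is_{ij}$ for every $j$.*

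*Proof of Theorem 1* We drop the index $u$. Machines of capacity zero contribute only to $\tilde c$ and receive sizes zero. The algorithm has three steps.

1. Compute an optimal solution $(x,h)$ of (OA).
2. For each $j$, let $\theta_j$ be the largest $\theta\in\mathcal G$ with $\hat G(\theta)h_j\le1$.
3. Apply Lemma 2 with cost $\tilde c$ and sizes $s_{ij}=\lambda_i^{j\theta_j}$.

Step 2 is possible because $h_j\le n$ and $n\hat G(1/(3n))\le e^\xi G(1/3)<1$. By (2) and Proposition 1, it suffices to show that $\mathbb E(W_j(x')-4)^+\le h_j$ for each $j$.

Write $\theta=\theta_j$. The fractional size of machine $j$ is at most $\theta+1$, so

$$
\sum_i\Lambda_\theta(X_i^j)x'_{ij}\le2\theta+1+n\xi .
$$

By (4), $\mathbb E(W_j(x')-4)^+\le e^{n\xi-2\theta}/\theta$. If $\theta=\theta_{\max}$, this expectation is zero by (5).

Otherwise $h_j>1/\hat G(\theta+\xi)$. On $[1/(3n),\infty)$ we have $(\log G)'(\theta)\le2+1/\theta\le5n$, so $\hat G(\theta+\xi)\le e^{6n\xi}G(\theta)$. Therefore

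$$
\frac{\mathbb E(W_j(x')-4)^+}{h_j}\le e^{7n\xi}\,\frac{1-e^{-\theta}}{\theta}\le\frac{e^{7n\xi}}{1+\theta/2}\le1 .
$$

The second inequality is equivalent to $\tanh(\theta/2)\le\theta/2$. The third holds because $7n\xi\le1/(7n)\le\log(1+1/(6n))$. □

### 3.3 Random capacities

**Theorem 2** *Let $D=\max\{16,\min(d,\log N)\}$. A deterministic polynomial algorithm finds an assignment $x'$ with $Z_\alpha(x')\le z_L$, where $\alpha=O(\log D/\log\log D)$.*

We will show that $O(D)$ effective sizes per machine control all values of its capacity. We first need a rounding lemma. It achieves the load bound of [10] while preserving the cost and, up to a constant, one covering constraint per machine. The method combines iterated rounding with a discrepancy walk, as in [1], and uses a potential of the type found in [2, 16].

**Lemma 3** *Let $L\ge16$, let $x$ be a fractional assignment, and let $v_{ijk},w_{ij}\in[0,1]$ for $k\in[L]$. Suppose that $\sum_iv_{ijk}x_{ij}\le25$ for all $j,k$. For any linear cost, one can find in deterministic polynomial time an assignment $x'$ of no greater cost such that, for all $j,k$,*

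$$
\sum_iv_{ijk}x'_{ij}\le R:=12+\frac{33\log L}{\log\log L},\qquad\sum_iw_{ij}x'_{ij}\ge\sum_iw_{ij}x_{ij}-12 .
$$

*Proof* Let $\beta=\log\log L$ and $\psi(s)=\beta^{-1}\log(1+(e^\beta-1)s)$. Then $\psi(0)=0$, $\psi(1)=1$, $\psi(s)\le e^\beta s/\beta$ and $\psi''=-\beta(\psi')^2$. Define

$$
E_{jk}(x)=\exp\Big(\frac\beta4\sum_iv_{ijk}\psi(x_{ij})\Big),\qquad\Phi_j=\sum_kE_{jk}.
$$

Initially $\Phi_j\le L\exp(25e^\beta/4)\le L^8$.

A variable is *live* if it lies strictly between 0 and 1. Let $f_j$ be the number of live variables of machine $j$, and let $f=\sum_jf_j$. A machine is *active* if $f_j>12$. While some machine is active, we move the live variables in a direction $y\ne0$ such that:

1. the assignment equations and the cost are preserved;
2. $\sum_iw_{ij}y_{ij}=0$ for every active $j$;
3. the first derivative of $\Phi_j$ along $y$ is zero for every active $j$;
4. the second derivative of $\Phi_j$ along $y$ is non-positive for every active $j$.

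We show that such a direction exists. The second derivative of $\Phi_j$ equals

$$
\frac{\beta^2}{16}\Big[\sum_kE_{jk}\Big(\sum_iv_{ijk}\psi'(x_{ij})y_{ij}\Big)^2-4\sum_kE_{jk}\sum_iv_{ijk}\psi'(x_{ij})^2y_{ij}^2\Big].
$$

Write the bracket as $y^\top Hy-4y^\top\Delta y$, where $H$ is positive semidefinite and $\Delta$ is diagonal. Since $v_{ijk}\le1$, we have $H_{ii}\le\Delta_{ii}$. Coordinates with $\Delta_{ii}=0$ play no role. On the others, $\Delta^{-1/2}H\Delta^{-1/2}$ has trace at most $f_j$, so at most $f_j/4$ of its eigenvalues exceed 4. Condition 4 for machine $j$ thus follows from at most $f_j/4$ homogeneous linear equations.

A job with a live variable has at least two of them. The total number of equations is therefore at most

$$
\frac f2+1+\sum_{j\text{ active}}\Big(2+\frac{f_j}4\Big)<\frac f2+\sum_{j\text{ active}}\frac{f_j}2\le f ,
$$

and $y$ exists.

Scale $y$ so that $1/2\le\|y\|_2\le1$ and $x\cdot y\ge0$. Move to $x+\delta y$, stopping earlier if a variable reaches 0 or 1. A full step increases $\|x\|_2^2\le n$ by at least $\delta^2/4$. Hence there are at most $4n/\delta^2+nm$ steps.

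The first and third derivatives of $\Phi_j$ along $y$ are at most $P\Phi_j$ in absolute value, for some $P\ge1$ polynomial in $n$ and $L$. Take $\delta=1/(20Pnm)$. By Taylor's formula, one step multiplies the potential of an active machine by at most $1+P\delta^3$. We impose conditions 1 and 2 exactly and compute the equations for 3 and 4 to polynomially many bits, which raises this factor to at most $1+2P\delta^3$. Over all steps, the potential at most doubles.

Consider the first moment at which machine $j$ is not active. Then $\Phi_j\le2L^8$, so its variables equal to 1 contribute at most $4\log(2L^8)/\beta\le R-12$ to each coordinate. The sum $\sum_iw_{ij}x_{ij}$ still has its initial value. At most 12 variables of the machine can change afterwards, which gives both bounds.

When no machine is active, we send each remaining job to the cheapest machine on which it has a live variable. This does not increase the cost. □

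*Proof of Theorem 2* Let $(x,h)$ solve (OA). Call a positive capacity value $u$ of machine $j$ *heavy* if $\mathbb EW_{ju}(x)\ge14$, and *light* otherwise.

For a light $u$, let $\theta(u)$ be the largest power of two in $[1,\theta_{\max}]$ with $\hat G(\theta)h_{ju}\le1$. If there is none, let $\theta(u)=1$. With $\theta=\theta(u)$, we have

$$
\frac1\theta\sum_i\lambda_i^{ju\theta}x_{ij}\le25,\qquad\text{and}\qquad h_{ju}\ge e^{-4\theta-1}\ \text{ unless }\theta=\theta_{\max}. \tag{6}
$$

Indeed, when such a power exists, the first expression is at most 2 by (OA), and maximality gives $h_{ju}>1/\hat G(2\theta)$. When it does not, we use $\Lambda_1(X)\le(e-1)\mathbb EX$ and $h_{ju}>1/\hat G(1)$.

We apply Lemma 3 with the following data.

- Machine $j$ has one coordinate for each $\theta$ that occurs. Its entries are $\lambda_i^{ju\theta}/\theta$, where $u$ is the *smallest* light value with $\theta(u)=\theta$.
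- We set $w_{ij}=\mathbb EX_i^{ju}$ for the *largest* heavy value $u$, and $w_{ij}=0$ if there is none.
- The cost is $\ell(x)=\tilde c\cdot x+\sum_{j}\sum_{u\text{ heavy}}\kappa_{ju}(\mathbb EW_{ju}(x)-1)$, with the set of heavy values held fixed.

There are at most $\min(d,1+\log_2\theta_{\max})$ coordinates, so we may take $L=O(D)$. Let $x'$ be the resulting assignment and put $\alpha=\lceil R\rceil+5$.

If $u$ defines the coordinate $\theta$, then $\sum_i\Lambda_\theta(X_i^{ju})x'_{ij}\le\theta R+n\xi\le\theta(R+1)$. By (4),

$$
\mathbb E(W_{ju}(x')-\alpha)^+\le e^{-4\theta-1}.
$$

Since $W_{ju}$ is non-increasing in $u$, this holds for every light value with the same $\theta$. By (5) and (6), $\mathbb E(W_{ju}(x')-\alpha)^+\le h_{ju}$ for all light $u$.

Now let $u$ be heavy and write $W=W_{ju}(x')$. The covering bound of Lemma 3 and the same monotonicity give $\mathbb EW\ge2$. For $X\in[0,1]$, convexity gives $\mathbb Ee^{-X/4}\le e^{-\mathbb EX/5}$. Hence

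$$
\mathbb E\min(W,\alpha)\ge4\big(1-\mathbb Ee^{-W/4}\big)\ge4(1-e^{-2/5})>1,
$$

so $\mathbb E(W-\alpha)^+\le\mathbb EW-1$. By (2),

$$
Z_\alpha(x')\le\ell(x')+\sum_j\sum_{u\text{ light}}\kappa_{ju}h_{ju}.
$$

Finally, $\ell(x')\le\ell(x)$ and $\mathbb EW_{ju}(x)-1\le h_{ju}$. The right-hand side is thus at most the value of (OA), and Proposition 1 completes the proof. □

## 4 Worst-case instances

### 4.1 Vector scheduling

**Theorem 3** *The configuration LP for $d$-dimensional vector scheduling on unrelated machines has integrality gap $\Theta(\log d/\log\log d)$.*

The upper bound follows from [10] or from Lemma 3. For the lower bound, let $q=2r$ with $r\ge2$. The machines are the elements of $[q]$, and the jobs are the points of $[q]^q$. For $j,a\in[q]$, let

$$
S_{ja}=\{z\in[q]^q:z_j=a\}.
$$

Such product set systems are familiar from set cover [7]. If machine $j$ takes each $S_{ja}$ with weight $1/q$, the constraints of (1) hold.

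A *$j$-transversal* is a set of $r$ jobs whose $j$-th coordinates are distinct. It meets each $S_{ja}$ at most once, so it can serve as a load coordinate of machine $j$. There are $q^{\Theta(q^2)}$ transversals, and using all of them would give a gap below $\sqrt{\log d}$. We will show that $q^{O(q)}$ of them are enough.

The main step is Lemma 5. It provides a single distribution that dominates a large family of product measures, with only a polynomial loss.

**Lemma 4** *For all numbers $f_1,\dots,f_s\ge0$,*

$$
\int_0^1\prod_{a=1}^s\big(1-y+yf_a^3\big)\,dy\ \ge\ \frac1{400}\Big(1+\sum_{a=1}^s(f_a-1)\Big).
$$

*Proof* Let $A=1+\sum_a(f_a-1)$. We may assume $A>0$. Put $M=\max(1,f_1,\dots,f_s)$ and take $y\in[1/(8M),1/(4M)]$. With $\tau=2y(f_a-1)$, we have $|\tau|\le1/2$ and

$$
1-y+yf_a^2=1+\tau+\frac{\tau^2}{4y}\ge1+\tau+\tau^2\ge e^\tau .
$$

Jensen's inequality then gives

$$
1-y+yf_a^3\ge(1-y+yf_a^2)^{3/2}\ge e^{3y(f_a-1)}.
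$$

If $M>1$, a factor with $f_a=M$ is at least $yM^3\ge M^2/8\ge(M^2/17)\,e^{3y(M-1)}$, because $e^{3/4}<17/8$. Whether or not $M>1$, the product is therefore at least

$$
\frac{M^2}{17}e^{3y(A-1)}\ge\frac{M^2}{17}(1-3y+3yA)\ge\frac{3MA}{136}.
$$

The interval has length $1/(8M)$, so the integral is at least $3A/1088\ge A/400$. □

Let $t=3200$. Draw a permutation of $[r]$ with probability proportional to $t^{\text{number of cycles}}$; this is the distribution of Ewens [6]. Give each cycle an independent uniform value in $[q]$, and let $U_a$ be the value of the cycle containing $a$. We denote by $Q$ the law of $(U_1,\dots,U_r)$.

The next inequality has the form of reverse hypercontractivity [19]. Its essential feature is that $Q$ does not depend on $\mu$.

**Lemma 5** *Let $\mu$ be a probability distribution on $[q]$ with $\mu(z)\le2/q$ for all $z$. For all functions $f_1,\dots,f_r:[q]\to\mathbb R_+$,*

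$$
\mathbb E_Q\prod_{a=1}^rf_a(U_a)^3\ \ge\ (r+1)^{-t}\prod_{a=1}^r(\mathbb E_\mu f_a)^3 .
$$

*Proof* By homogeneity, assume $\mathbb E_\mu f_a=1$ for every $a$. For $B,S\subseteq[r]$, define

$$
g(B)=\frac1q\sum_{z\in[q]}\prod_{a\in B}f_a(z)^3,\qquad F(S)=\sum_{\sigma}\ \prod_{B\text{ cycle of }\sigma}t\,g(B),
$$

where $\sigma$ ranges over the permutations of $S$ and $F(\emptyset)=1$. We prove by induction on $s=|S|$ that $F(S)\ge s!$.

We have $g(\{a\})\ge\frac12\mathbb E_\mu f_a^3\ge\frac12$. For $s\le1600$, the identity permutation alone contributes at least $1600^s\ge s!$.

For $s>1600$, mark one element of $S$ and split off its cycle $B$. There are $|B|$ choices for the mark and $(|B|-1)!$ cyclic orders. By the induction hypothesis,

$$
sF(S)=t\sum_{\emptyset\ne B\subseteq S}|B|!\,g(B)F(S\setminus B)\ \ge\ t\sum_{\emptyset\ne B\subseteq S}|B|!\,(s-|B|)!\,g(B).
$$

Since $b!\,(s-b)!=(s+1)!\int_0^1y^b(1-y)^{s-b}dy$, the last expression equals

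$$
t\,(s+1)!\,\Big[\frac1q\sum_z\int_0^1\prod_{a\in S}\big(1-y+yf_a(z)^3\big)\,dy-\frac1{s+1}\Big].
$$

The integrals are non-negative and $1/q\ge\mu(z)/2$. By Lemma 4, the first term in the bracket is at least

$$
\frac1{800}\,\mathbb E_\mu\Big[1+\sum_{a\in S}(f_a-1)\Big]=\frac1{800}.
$$

Hence $sF(S)\ge t\,(s+1)!/1600\ge s\cdot s!$, which completes the induction.

The expectation in the lemma is $F([r])$ divided by $t(t+1)\cdots(t+r-1)$. This product equals $r!\binom{r+t-1}{r}\le r!\,(r+1)^t$. □

**Lemma 6** *One can list $q^{(t+4)q}$ $j$-transversals for each machine $j$, with repetitions allowed, so that every assignment gives some machine all the jobs of one of its listed transversals.*

*Proof* Fix an assignment $\varphi:[q]^q\to[q]$, and consider the following finite game between the machines. Player $j$ chooses an $r$-subset of $[q]$, and $z_j$ is drawn uniformly from it. Player $\varphi(z)$ pays 1 and the others pay nothing.

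By Nash's theorem [20], the game has a mixed equilibrium. In it, the coordinates $z_j$ are independent, with laws $\mu_j\le1/r=2/q$. Some player $j$ pays at least $1/q$ in expectation. For this player and each $a\in[q]$, let

$$
A_a=\{z_{-j}:\varphi(a,z_{-j})=j\},\qquad\mu_{-j}=\bigotimes_{l\ne j}\mu_l ,
$$

where $(a,z_{-j})$ is the job with $j$-th coordinate $a$ and other coordinates $z_{-j}$. If $r$ values had $\mu_{-j}(A_a)<1/q$, player $j$ would gain by choosing them. Hence there are distinct values $a_1,\dots,a_r$ with

$$
\mu_{-j}(A_{a_i})\ge1/q\qquad(i\in[r]). \tag{7}
$$

We draw a random $j$-transversal as the rows of an $r\times q$ matrix. Column $j$ is a uniformly random sequence of $r$ distinct values. Each other column is drawn independently from $Q$. This distribution does not depend on $\varphi$.

Column $j$ equals $(a_1,\dots,a_r)$ with probability at least $q^{-r}$. For the other columns, start from the indicator functions of the sets $A_{a_i}$, which equal their own cubes, and integrate one column at a time. For column $l$, Lemma 5 replaces each function inside the cube by its $\mu_l$-average and loses a factor $(r+1)^{-t}$. By (7), all $r$ rows are assigned to machine $j$ with probability at least

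$$
q^{-r}(r+1)^{-t(q-1)}\prod_{i=1}^r\mu_{-j}(A_{a_i})^3\ \ge\ q^{-4r}q^{-tq}=q^{-(t+2)q}.
$$

Now draw $q^{(t+4)q}$ independent transversals for each machine. The lists fail for a fixed $\varphi$ with probability at most $\exp(-q^{2q})$. There are $q^{q^q}<\exp(q^{2q})$ assignments, so some choice of lists works for all of them. □

*Proof of Theorem 3* Give machine $j$ one coordinate for each transversal in its list. A job adds 1 to that coordinate if it belongs to the transversal, and 0 otherwise. Every $S_{ja}$ has load at most 1 on machine $j$, so the configuration LP has value at most 1. By Lemma 6, every assignment has a coordinate of load $q/2$. The dimension $d=q^{(t+4)q}$ satisfies $q=\Theta(\log d/\log\log d)$. Intermediate dimensions are obtained by adding zero coordinates. □

### 4.2 Random capacities

**Theorem 4** *There are a constant $\gamma>0$ and instances of (SEGAP), with $d$ arbitrarily large, that have zero assignment costs, weights that do not depend on the machine, and the following properties:*

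1. *$d\le\log N$ and $\log\log N=O(\log d)$;*
2. *$z_L\le2^{-N^{1/4}}$;*
3. *$Z_\alpha(x)\ge1$ for every assignment $x$ and every $\alpha\le\gamma\log d/\log\log d$.*

By the first property, $D=d$ for these instances. Theorem 2 is thus tight both as a function of $d$ and as a function of $N$.

*Proof* Take the jobs, machines and lists of Lemma 6, with $q$ large and $d=q^{(t+4)q}$. Number all listed transversals $T_1,\dots,T_L$, where $L=qd$, and let $j(k)$ be the machine that lists $T_k$. Put

$$
b=r+1,\qquad p=2^{-b^L},\qquad p_k=p^{\,b^k},
$$

so that $p_{k+1}=p_k^{r+1}$.

For each $k$ with $z\in T_k$, job $z$ weighs $b^k$ with probability $p_k$. With the remaining probability it weighs 0. Machine $j$ has penalty $K_j=\sum_{k:j(k)=j}p_k^{-r}$. For each $k$ with $j(k)=j$, its capacity equals $2b^k$ with probability $p_k^{-r}/K_j$. If $a(S)$ is the total weight of $S$, the cost of $S$ on machine $j$ with augmentation $\alpha$ is

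$$
\sum_{k:j(k)=j}p_k^{-r}\ \mathbb E\big(a(S)-2\alpha b^k\big)^+ . \tag{8}
$$

The numbers in the instance have $O(rb^{2L})$ bits, and there are $q^q\le L$ jobs. Hence $b^L\le N\le b^{3L}$ for large $q$, which gives the first property.

For the second property, let $S=S_{ja}$ and $j(k)=j$. At most one job of $S$ can weigh $b^k$, and at most $r$ jobs can weigh $b^l$ for any other $l$. The weights not exceeding $b^k$ thus add up to at most

$$
b^k+r\sum_{l<k}b^l\le2b^k .
$$

The overload is at most the sum of the larger weights, so

$$
\mathbb E\big(a(S)-2b^k\big)^+\le r\sum_{l>k}b^lp_l\le rLb^Lp_k^{r+1}.
$$

For $\alpha=1$, each term of (8) is therefore at most $rLb^Lp$. Giving weight $1/q$ to each $S_{ja}$ in (1), we obtain $z_L\le rL^2b^Lp$. This is at most $2^{-N^{1/4}}$ for large $q$.

For the third property, consider any assignment. By Lemma 6, machine $j(k)$ receives all of $T_k$ for some $k$. With probability $p_k^r$, these $r$ jobs all weigh $b^k$. If $\alpha\le r/4$, term $k$ of (8) is then at least $rb^k/2\ge1$. Since $r=\Theta(\log d/\log\log d)$, the proof is complete. □

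## 5 Conclusion

For independent non-negative data with finite distributions, the Lagrangian bound of (SEGAP) can be attained in polynomial time once the capacities are enlarged. A constant factor suffices when only the weights are random. When the capacities are random as well, the worst-case factor is $\Theta(\log D/\log\log D)$. The inequalities (3) do not use the assignment structure, so they are also valid for the other binary problems of [8] with independent non-negative data.

Two questions remain. The best constant for fixed capacities is at least 2 by [25], and we do not claim that 4 is optimal. It is also open whether a stronger relaxation than (1) can beat the order of Theorem 2 when the comparison is made with the integer optimum. Already for deterministic data, a factor below $3/2$ would imply $\mathcal P=\mathcal{NP}$ [15].
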